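# Multi-View Clustering via Iterated Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri, Kakade, Livescu and Sridharan use Canonical Correlation Analysis (CCA) to cluster a mixture of $k$ log-concave distributions from two views that are uncorrelated given the cluster label. They need the means to be about $\sqrt k$ standard deviations apart. We ask whether anything is gained if the two views are independent, and not merely uncorrelated.

The gain is exponential. With two independent views and the same rank condition, we cluster arbitrary log-concave components in polynomial time at a separation polylogarithmic in the inverse of the smallest mixing weight. The algorithm alternates between squaring the features of one view and running CCA against the other. With two uncorrelated views, we show that statistical query algorithms have superpolynomial complexity at every separation $k^{o(1)}$.

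## 1 Introduction

In multi-view learning each object is observed twice, and one assumes that a hidden label explains what the two observations share. This can mean two things. Co-training [BM98] takes the views to be *independent* given the label. The clustering algorithm of [CKLS09] only takes them to be *uncorrelated* given the label, since CCA uses nothing beyond second moments.

The clustering problem is to decide which of $k$ unknown distributions generated each sample. An efficient algorithm is judged by the separation it needs between the means. Let $\sigma^*$ be the largest standard deviation of a component within the span of the means. Up to logarithmic factors, [CKLS09] need separation $\sigma^*\sqrt k$ for log-concave components. If the means were known, $\sigma^*\log k$ would suffice.

It is not clear that independence helps to close this gap. For Gaussian components the two assumptions coincide. For general components, three independent views allow tensor decomposition, but two do not even identify the mixture without further conditions [HZ03, AHK12].

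We show that it does help. When the mixing weights are inverse polynomial in $k$, independence lowers the separation needed for polynomial time from a power of $k$ to a power of $\log k$. For statistical query algorithms, uncorrelatedness cannot do this.

### 1.1 Related Work

For this comparison take the weights to be equal, and measure separation in units of the largest standard deviation.

Spectral methods need separation about $k^{1/4}$ for spherical Gaussians [VW02], and $\sqrt k$ or more for general components [KSV05, AM05, DKLP23]. Higher moments give polynomial time at separation $k^\gamma$ for each fixed $\gamma>0$, and quasi-polynomial time at polylogarithmic separation [HL18, KSS18, DKS18]. The result of [KSS18] covers all components that satisfy a Poincaré inequality. Running it after CCA gives the best guarantee we know of for two-view log-concave mixtures.

Liu and Li [LL22] reach polynomial time at separation $\log^{1/2+\gamma}k$ for spherical Gaussians. They also reach $\log^{1+\gamma}k$ when all components are translates of one Poincaré distribution, from which the algorithm can draw samples. Our components have different, unknown shapes. With three independent views of full rank, the means can be learned without separation [AHK12]. We have only two.

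Our techniques build on three lines of work.

1. [LL22], and later [DK24], handle tensors of logarithmic order implicitly, by alternating tensor products with low-dimensional projections. They rely on moment estimators specific to the model. We obtain the projections from the second view. Polynomial features are also built layer by layer in [LSS13].
2. We split the data into overlapping parts by the multifilter method of [DKS18, DKK20], with its sum-of-squared-masses potential. The new part is how we find a function to split on.
3. Our lower bound uses the hidden-direction method of [DKS17] and a moment correction like that of [DKS18]. As in [DKRS23], it avoids a $\chi^2$ bound. Forming two views as $z\pm z'$ is known as data fission [LDWR23].

### 1.2 This Work

With independent views, CCA finds the span of the cluster means of *any* feature vector of view 1. We can therefore replace $k$ features by their $k^2$ products, whiten them, and compress back to $k$ features without shortening any cluster mean. By Jensen's inequality, taking products at least squares the length of a cluster mean. But a cluster of weight $w$ has whitened mean of length at most $w^{-1/2}$. So within $O(\log\log(1/w))$ rounds, whitening must cancel the gain. It can do so only if some combination of the features has a large fourth moment.

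We do not search for that combination. We add Gaussian noise and solve an eigenvalue problem involving noise stability. Whenever such a combination exists, the solution yields a Lipschitz function that is not concentrated on the data. Lipschitz functions are concentrated on each cluster, so we can split the data and recurse.

View 2 need not be separated or log-concave. We do not claim that our exponent of the logarithm is optimal, and the degree of the polynomial running time is a large absolute constant.

## 2 The Setting

A sample is a pair $(x^{(1)},x^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with a hidden label $s\in[k]$, where $k\ge2$ and $d=d_1+d_2$. Label $i$ has probability $w_i\ge w$, and its mean in view $j$ is $\mu_i^j$. As in [CKLS09], whitening is treated as preprocessing, so each view has mean $0$ and covariance $I$. Let $\Sigma_{12}=\mathbf E[x^{(1)}(x^{(2)})^\top]$. Let $\sigma^*$ be the largest standard deviation of a component of view 1 along a unit vector in the span of the $\mu_i^1$.

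**Assumption 1 (Uncorrelated Views)** *Given $s$, the cross-covariance of the two views is zero.*

**Assumption 1′ (Independent Views)** *Given $s$, the two views are independent.*

**Assumption 2 (Non-Degeneracy)** *$\Sigma_{12}$ has rank $k-1$, and its nonzero singular values are at least $\lambda$.*

Assumptions 1 and 2 are those of [CKLS09]. Under either 1 or 1′ we have $\Sigma_{12}=\sum_iw_i\mu_i^1(\mu_i^2)^\top$.

A classifier has *error* $\epsilon$ if, after a permutation of labels, it errs with probability at most $\epsilon$ on each component. Our algorithms are given $k$ and the bounds that appear in their hypotheses. Time is counted in real arithmetic operations. The letters $C,c$ denote positive absolute constants.

A distribution is *$\kappa$-Poincaré* if $\operatorname{Var}f\le\kappa^2\,\mathbf E\|\nabla f\|^2$ for all smooth $f$. We use three known facts.

- **Concentration** [GM83]. If a distribution is $1$-Poincaré and $h$ is $1$-Lipschitz, then
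$$\Pr[|h-\mathbf Eh|>t]\le Ce^{-ct}.\tag{1}$$
- **Isoperimetry** [Kla23]. A log-concave distribution in at most $k$ dimensions with covariance $\preceq I$ is $\psi$-Poincaré, where $\psi=C\sqrt{\log k}$. The recent preprint [BKL26] allows $\psi=C$. Our proofs work with either value.
- **Hypercontractivity** [Nel73]. Under the standard Gaussian measure, let $f=\sum_jf_j$ be the decomposition by Hermite degree. Then $\sum_j\rho^j\|f_j\|_2^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$. Also, for $p\ge2$,
$$\|f\|_p\le(p-1)^{(\deg f)/2}\|f\|_2.\tag{2}$$
By Minkowski's inequality, (2) holds for the Euclidean norm of a polynomial map as well.

### 2.1 A Summary of Our Results

The next lemma shows what independence adds.

**Lemma 1** *Under Assumptions 1′ and 2, let $y=(1,x^{(2)})$, and let $\Phi$ be any square-integrable feature vector of view 1. The column span of $\mathbf E[\Phi y^\top]$ is the span of the cluster means of $\Phi$.*

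Indeed, this matrix is $\sum_iw_i\mathbf E[\Phi\mid s=i]\,(1,\mu_i^2)^\top$, and the vectors $(1,\mu_i^2)$ are linearly independent. Assumption 1 gives the same conclusion only for affine $\Phi$.

**Theorem 1 (Log-concave Distributions)** *Suppose Assumptions 1′ and 2 hold and the components of view 1 are log-concave. Suppose that, for a given $\sigma\ge\sigma^*$ and all $i\ne j$,*
$$\|\mu_i^1-\mu_j^1\|\ge C\sigma\left(\psi\log^3\frac1w+\log\frac1\epsilon\right).$$
*Then, with probability $1-\delta$, Algorithm 1 returns a classifier with error $\epsilon$. Its time and sample complexity are polynomial in $d$, $1/w$, $1/\lambda$, $1/\sigma$ and $\log(1/\delta)$.*

With $\epsilon=\delta/n$, all of $n$ further samples are classified correctly with probability $1-2\delta$. The corresponding separation in [CKLS09] is $C\sigma^*\sqrt k\log(kn/\delta)$. The factor $\sqrt k$ can be removed from their theorem on product distributions in the same way.

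**Theorem 2 (Product Distributions)** *Suppose Assumptions 1′ and 2 hold. Suppose that, before whitening, the components of view 1 are product distributions on $[0,R]^{d_1}$ whose means have pairwise distances at least*
$$CR\left(\log^3\frac1w+\sqrt{\log\frac1\epsilon}\right).$$
*Then a classifier with error $\epsilon$ can be found with probability $1-\delta$, in time polynomial in $d$, $1/w$, $1/\lambda$ and $\log(1/\delta)$.*

A *statistical query* algorithm with tolerance $\tau$ accesses the data by asking for expectations of $[-1,1]$-valued functions. The answers may be off by $\tau$.

**Theorem 3 (Uncorrelated Views)** *Let $k$ be sufficiently large and $\log k\le\Delta\le k^c$. There is a family of mixtures of $k$ jointly log-concave distributions, with $d_1=d_2=k-1$, such that:*

- *Assumptions 1 and 2 hold with $w=\lambda=k^{-3}$.*
- *In both views, all components have covariance $\preceq I$ and their means are at least $\Delta$ apart.*

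*Any statistical query algorithm that, on each member of the family, finds a classifier with error $1/3$ with probability $1/2$ needs $k^{\Omega(\log k/\log\Delta)}$ queries or tolerance $k^{-\Omega(\log k/\log\Delta)}$. The queries and the classifier may use both views.*

Take $\Delta=\log^4k$, and replace each component in this family by the product of its two marginals. This changes neither view, nor any second moment, yet Theorem 1 now applies. In particular, the guarantee of Theorem 1 cannot be obtained by statistical queries to view 1 alone.

Theorems 1 and 2 follow from a statement that needs no separation.

**Theorem 4 (Poincaré Distributions)** *Let $x$ and $y$ have dimension at most $k$, with $\mathbf E\|y\|^2\le k$. Suppose that for each label $a$ the law $D_a$ of $x$ given $s=a$ is $1$-Poincaré, and that some unknown vector $b_a$ with $\|b_a\|\le\beta$ satisfies*
$$\mathbf E[b_a\cdot y\mid x,s]=\mathbf 1_{s=a}.\tag{3}$$
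*Then, with probability $1-\delta$, Algorithm 2 returns a list at Hausdorff distance at most $C\log^3(1/w)$ from the set of means of the $D_a$. It takes time polynomial in $1/w$, $\beta$ and $\log(1/\delta)$.*

## 3 Clustering Algorithms

**Algorithm 1.**

1. Estimate $\Sigma_{12}$. Let $\widehat U$ and $\widehat V$ contain the top $k-1$ left and right singular vectors of the estimate.
2. Run Algorithm 2 on $x=\widehat U^\top x^{(1)}/(2\psi\sigma)$ and $y=(1,\widehat V^\top x^{(2)})$.
3. Divide the list into $k$ groups by single linkage, and keep one point from each. Classify a sample by the kept point nearest to its $x$.

Step 1 is the projection step of [CKLS09]. For the other two algorithms, fix large absolute constants $C_0,C_1$. Put $\ell=C_0+\log(1/w)$, and let $M=2^J$ be the least power of two that is at least $5\ell/\log\ell$. Then
$$k\le e^\ell,\qquad M\le\ell,\qquad M^M\le e^{10\ell}.$$
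Set
$$B=e^{3\ell},\quad \eta=e^{-19\ell},\quad W=C_1\ell,\quad \Gamma=20W\log\ell,\quad L=100M\Gamma=O(\ell^2).$$

Let $g,g'$ be jointly Gaussian standard vectors with $\mathbf E[g{g'}^\top]=I/M$. For a polynomial $q$, define
$$Tq(x)=\mathbf E\,q(x+Lg),\qquad N_q(x)=\mathbf E[q(x+Lg)\,q(x+Lg')].$$

A *cell* is a randomized test that looks only at $x$. Its *mass* is the probability that it accepts. We write $Q$ for the law of $(s,x,y)$ given acceptance, and sample from $Q$ by rejection. Every estimate below uses fresh samples.

**Algorithm 2.** Draw $\lceil(2/w)\log(3k/\delta)\rceil$ samples. The balls of radius $7\sqrt k$ around them are the root cells. Process each cell as follows.

1. Estimate its mass to within $w/4$. Discard the cell if the estimate is below $w/2$.
2. Run Algorithm 3 to obtain a point $\hat m$ and some *candidate* functions $h$. Let $\hat h$ be a randomized evaluation of $h$ with error at most $1$.
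3. For every candidate and every $t$, let $p_-=Q(\hat h\le t+W)$ and $p_+=Q(\hat h\ge t)$. Estimate $p_-^2+p_+^2$ to within $\eta/12$.
4. If some estimate is at most $1-\eta/6$, choose one such pair $(h,t)$. Create two children by appending the tests $\hat h\le t+W$ and $\hat h\ge t$ respectively. Otherwise the cell is a *leaf*, and $\hat m$ is added to the list.

**Algorithm 3.** Estimate the mean and covariance of $x$ under $Q$, each to within $1$ in norm. Let $\hat m$ be the estimated mean, and $u_0$ a top unit eigenvector of the estimated covariance. The first candidate is $h(x)=u_0\cdot x$.

Put $F_0(x)=(x-\hat m)/(2L)$ and $\mathbf E_{-1}=\mathbf E_Q$. For $j=0,\dots,J-1$:

1. *Trim.* A point $x$ passes test $j$ if an estimate of $T(\|F_j\|^2)(x)$, accurate to a factor $2$, is at most $2B$. Write
$$\mathbf E_j[Z]=\mathbf E_Q[Z\,\mathbf 1\{x\text{ passes tests }0,\dots,j\}],\qquad \mathbf V_j(Z)=\mathbf E_j[1]\,\mathbf E_j[Z^2]-(\mathbf E_j[Z])^2.$$
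These tests do not alter the cell.
2. *Square.* Let $\Phi=F_j\otimes F_j$, and write $q_A=A\cdot\Phi$.
3. *Find candidates.* Estimate the two quadratic forms
$$A\mapsto\mathbf V_j(Tq_A),\qquad A\mapsto\|A\|^2+\mathbf E_j[N_{q_A}]$$
to within $10^{-3}$ in operator norm. Maximize the first estimate subject to the second being $0.99$; this is a generalized eigenvalue problem. For the maximizer $q=q_A$, add the two candidates
$$h_\pm=\frac L{2M}\log(1+N_{q\pm1}).$$
4. *Run CCA.* Let $H=\mathbf E_j[T(\Phi\Phi^\top)]$ and $K=\mathbf E_j[(T\Phi)\,y^\top]$. By sampling, find $G$ and $\widehat K$ with
$$H+I\preceq G\preceq H+2I,\qquad\|\widehat K-K\|\le w/(4\beta).$$
Let the columns of $U$ be an orthonormal basis of the column span of $G^{-1/2}\widehat K$. Set $F_{j+1}=U^\top G^{-1/2}\Phi$.

Each $F_j$ has at most $k$ coordinates and degree at most $2^j$. We store it as a sequence of matrices and never expand it into monomials, so it can be evaluated in polynomial time.

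## 4 Proofs

We assume the hypotheses of Theorem 4 until its proof is complete.

**Lemma 2 (Smoothing Lemma)** *Let $\deg q\le M$ and $\deg f\le M/2$. At every point:*

*(a) $(Tq)^2\le N_q\le T(q^2)\le M^MN_q$, and $N_{q\pm1}=N_q\pm2Tq+1$;*

*(b) $\|\nabla N_q\|\le(2M/L)N_q$;*

*(c) $N_{f^2}\le e^2\,(T(f^2))^2$.*

*In particular, every candidate is $1$-Lipschitz.*

PROOF: Fix $x$, and let $\sum_jq_j$ be the Hermite decomposition of $g\mapsto q(x+Lg)$. Then
$$Tq=q_0,\qquad N_q=\sum_jM^{-j}\|q_j\|_2^2,$$
which gives (a).

For a unit vector $u$, the derivative $\partial_uq_j$ has Hermite degree $j-1$ and squared norm at most $j\|q_j\|_2^2$. Hence
$$N_{\partial_uq}\le L^{-2}\sum_jM^{1-j}j\,\|q_j\|_2^2\le(M/L)^2N_q.$$
Cauchy–Schwarz gives $|\partial_uN_q|\le2(N_qN_{\partial_uq})^{1/2}$, and (b) follows.

For (c), take norms of $g\mapsto f(x+Lg)$. The two forms of hypercontractivity give
$$N_{f^2}^{1/2}\le\|f^2\|_{1+1/M}=\|f\|_{2+2/M}^2\le(1+2/M)^{M/2}\|f\|_2^2\le e\,T(f^2).\qquad\square$$

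**Lemma 3 (Sample Complexity Lemma)** *In a cell of mass at least $w/4$, each estimate and each evaluation required by Algorithms 2 and 3 can be made with failure probability $\delta'$, using $e^{O(\ell)}(1+\beta)^2\log(2/\delta')$ samples of $Q$ or of Gaussian noise.*

PROOF: We use medians of means, so it suffices to bound second moments. By (2) and Lemma 2(a),
$$\mathbf E\big[q(x+Lg)^2q(x+Lg')^2\big]\le T(q^4)\le9^MM^{2M}N_q^2=e^{O(\ell)}N_q^2.$$
Thus $N_q(x)$ can be evaluated to relative error $M/L$ at every $x$, which gives $|\hat h-h|\le1$. Likewise, $T(\|F_j\|^4)\le9^M(T(\|F_j\|^2))^2$ handles the trimming tests.

A point passing test $j$ has $T(\|F_j\|^2)\le4B$, and hence $T(\|\Phi\|^4)\le e^{O(\ell)}$ by (2). Also $\mathbf E_Q\|y\|^2\le4k/w$. Steps 3 and 4 of Algorithm 3 need only $\mathbf E_j$-expectations of products of at most two entries of $\Phi$ at noisy copies of $x$, or of one such entry and an entry of $y$. These products have second moments $e^{O(\ell)}$.

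The mean and covariance of $x$ can be estimated because the cell lies in a ball of radius $7\sqrt k$. The estimates of $p_\pm$ are uniform in $t$ by the Dvoretzky–Kiefer–Wolfowitz inequality. $\square$

For the analysis, we replace each randomized evaluator by one that returns the exact value whenever its estimate is inaccurate. The real and modified runs agree unless some evaluation fails. We also assume that all estimates are accurate. The total failure probability is bounded in the proof of Theorem 4.

Call $h$ *spread* if $Q(h\notin I)>\eta$ for every closed interval $I$ of length $\Gamma$.

**Lemma 4 (Fourth Moment Lemma)** *Suppose no candidate is spread. Then*
$$\mathbf E_{j-1}[T(F_jF_j^\top)]\preceq I\qquad(0\le j\le J),\tag{4}$$
*and each trimming test removes $Q$-probability at most $e^{-2\ell}$. Moreover, for $j<J$ and every $f=u\cdot F_j$ with $\|u\|=1$,*
$$\mathbf E_j[T(f^4)]\le2\cdot9^{2^j}.$$

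PROOF: The first candidate is not spread, and its range on the cell has length at most $14\sqrt k$. Its variance is therefore at most $\Gamma^2+196k\eta\le\Gamma^2+1$. So the covariance of $x$ under $Q$ has norm at most $\Gamma^2+3\le L^2$, and
$$\mathbf E_Q[T(F_0F_0^\top)]\preceq\frac{L^2+1+L^2}{4L^2}\,I\preceq I.$$
For $j\ge1$, (4) follows from $H\preceq G$. A point failing test $j$ has $T(\|F_j\|^2)>B$. By (4) and Markov's inequality, the test removes probability at most $k/B\le e^{-2\ell}$. In particular $\mathbf E_j[1]\ge3/4$.

By (2), $T(f^4)\le9^{2^j}(T(f^2))^2$. It remains to show that $v=\mathbf E_j[(T(f^2))^2]$ is at most $2$.

Suppose $v>2$. Take $A=u\otimes u$, so that $q_A=f^2$. By (4) and Lemma 2(c),
$$\mathbf V_j(Tq_A)\ge\tfrac34v-1\ge\tfrac14v,\qquad\|A\|^2+\mathbf E_j[N_{q_A}]\le1+e^2v\le8v.$$
The ratio of the two forms thus reaches $1/32$. Allowing for the estimation errors, the polynomial $q$ chosen in Step 3 has a coefficient vector of norm at most $1$ and satisfies
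$$\mathbf E_j[N_q]\le1,\qquad\mathbf V_j(Tq)\ge1/40.$$

Let $\Psi_\pm=1+N_{q\pm1}$. By Lemma 2(a), $\mathbf E_j[\Psi_\pm]\le5$ and $\Psi_+-\Psi_-=4Tq$. Since $\mathbf V_j^{1/2}$ is a seminorm, one of these two functions, call it $\Psi$, has
$$\mathbf V_j(\Psi)\ge1/10.\tag{5}$$
Since $|q|\le\|F_j\|^2$, every point passing test $j$ has
$$\Psi\le3+2T(q^2)\le3+2\cdot9^M(4B)^2\le e^{9\ell}.$$

The candidate $(L/2M)\log\Psi$ is not spread, and $2M\Gamma/L=1/50$. So, outside an event of $Q$-probability at most $\eta$, $\Psi$ lies in some interval $[\theta,\theta e^{1/50}]$. From $\mathbf E_j[\Psi]\le5$ and $\mathbf E_j[1]-\eta\ge1/2$ we get $\theta\le10$. Therefore
$$\mathbf V_j(\Psi)\le\mathbf E_j[(\Psi-\theta)^2]\le100(e^{1/50}-1)^2+\eta e^{18\ell}<1/10,$$
contradicting (5). $\square$

**Lemma 5 (Amplification Lemma)** *Suppose a cell has mass at least $w/4$ and no candidate is spread. If $Q(s=a)\ge w/2$, then the mean $\mu_a$ of $D_a$ satisfies $\|\mu_a-\hat m\|\le8L\ell$.*

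PROOF: Write $\pi=Q(s=a)$ and $\mathbf 1_a=\mathbf 1_{s=a}$. Define
$$S_j=\frac1\pi\,\big\|\mathbf E_{j-1}[\mathbf 1_a\,TF_j]\big\|.$$
By (4) and Cauchy–Schwarz,
$$S_j\le\pi^{-1/2}\le e^\ell\qquad(0\le j\le J).\tag{6}$$

Suppose $\|\mu_a-\hat m\|>8L\ell$. Under $Q$, the law of $x$ given $s=a$ has density at most $8/w^2$ with respect to $D_a$. By (1), its mean is within $C\ell$ of $\mu_a$. Hence $S_0\ge3\ell$.

We next relate $S_{j+1}$ to $S_j$, assuming $S_j\ge1$. Choose a unit vector $u$ such that $f=u\cdot F_j$ has $\mathbf E_{j-1}[\mathbf 1_aTf]=\pi S_j$. By Lemma 4 and Cauchy–Schwarz, test $j$ changes this expectation by at most $e^{-\ell}\le\pi$. Applying Jensen's inequality to $T$, and then Cauchy–Schwarz,
$$\mathbf E_j[\mathbf 1_aT(f^2)]\ge\frac{(\mathbf E_j[\mathbf 1_aTf])^2}{\pi}\ge\pi(S_j-1)^2.$$

All tests depend only on $x$ and on independent coins. So (3) gives
$$Kb_a=\mathbf E_j[\mathbf 1_a\,T\Phi].$$
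This is the only use of the second view. For $A=u\otimes u$, Lemma 4 gives $A^\top GA\le2\cdot9^{2^j}+2\le\frac94\,9^{2^j}$. Thus
$$\|G^{-1/2}Kb_a\|\ge\frac{A\cdot Kb_a}{\sqrt{A^\top GA}}\ge\frac{2\pi(S_j-1)^2}{3\cdot3^{2^j}}.$$
The vector $G^{-1/2}\widehat Kb_a$ lies in the column span of $U$. Since $G\succeq I$, it is within $w/4\le\pi/2$ of $G^{-1/2}Kb_a$. It follows that
$$S_{j+1}=\frac1\pi\|U^\top G^{-1/2}Kb_a\|\ge\frac{2(S_j-1)^2}{3\cdot3^{2^j}}-1.\tag{7}$$

We claim that $S_j\ge3(\ell\,3^{-j/2})^{2^j}$ for $j\le J$. This holds for $j=0$. Note that $\ell\,3^{-j/2}\ge\ell M^{-4/5}\ge\ell^{1/5}$. So if the claim holds for some $j<J$, then $S_j\ge8$ and $S_j^2\ge6\cdot3^{2^j}$. Now (7) gives
$$S_{j+1}\ge\frac{S_j^2}{3\cdot3^{2^j}}\ge3\big(\ell\,3^{-(j+1)/2}\big)^{2^{j+1}},$$
which proves the claim. Hence $S_J\ge3\ell^{M/5}\ge3e^\ell$, contradicting (6). $\square$

**Lemma 6 (Splitting Lemma)** *If some candidate is spread, then Algorithm 2 splits the cell.*

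PROOF: Let $h$ be spread, and let $t_0$ be a median of $\hat h$. Then $Q(|\hat h-t_0|>\Gamma/2-1)>\eta$. By symmetry, assume that the upper tail has probability at least $\eta/2$.

Put $p_i=Q(\hat h>t_0+2iW)$ and $i^*=\lceil4\log\ell\rceil$. Then $p_0\le1/2$ and $p_{i^*}\ge\eta/2$. If $p_{i+1}<p_i^2$ for all $i<i^*$, then $p_{i^*}\le2^{-\ell^2}<\eta/2$, which is false. So some $i<i^*$ has $p:=p_{i+1}\ge p_i^2$, where $\eta/2\le p\le1/2$. At $t=t_0+(2i+1)W$,
$$p_-^2+p_+^2\le(1-p)^2+p=1-p(1-p)\le1-\eta/4.$$
The estimate of this quantity is at most $1-\eta/6$. $\square$

PROOF: (Of Theorem 4) Every split has $p_-^2+p_+^2\le1-\eta/12$. Below any root, the squared masses of the cells at depth $t$ therefore sum to at most $(1-\eta/12)^t$. Cells that are not discarded have mass at least $w/4$. So each tree has $O(1/(w^2\eta))$ cells and depth at most $e^{20\ell}$.

Testing membership in a cell takes one candidate evaluation per ancestor. Each evaluation uses only stored matrices and Gaussian noise, so the costs add along the path. By Lemma 3 the total time is polynomial. The cost is logarithmic in $1/\delta'$, so we can make the total failure probability of all estimates and evaluations at most $2\delta/3$.

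*Every listed point is near a mean.* By Lemma 6, a leaf has no spread candidate. Some label has $Q(s=a)\ge1/k\ge w$, and Lemma 5 puts $\hat m$ within $8L\ell=O(\ell^3)$ of $\mu_a$.

*Every mean is near a listed point.* Two independent points from $D_a$ have expected squared distance at most $2k$. By Markov's inequality applied twice, a ball of radius $7\sqrt k$ around a sample of $D_a$ has $D_a$-probability at least $0.9$, with probability at least $1/2$. With probability $1-\delta/3$, every label has such a root.

Starting at that root, consider a split on $(h,t)$. The interval of length $W$ centered at the $D_a$-mean of $h$ lies in $(-\infty,t+W]$ or in $[t,\infty)$. Follow the corresponding child. By (1), the acceptance probability under $D_a$ drops by at most $Ce^{-c(W/2-1)}\le e^{-21\ell}$. It thus stays above $0.8$ along the whole path. No cell on the path is discarded, so the path ends at a leaf with $Q(s=a)\ge0.8w$. Lemmas 5 and 6 complete the proof. $\square$

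We now return to the two views.

**Lemma 7 (Projection Lemma)** *Under Assumptions 1′ and 2, let $0<\tau\le1/2$. With $\mathrm{poly}(d,1/w,1/\lambda,1/\tau)\log(2/\delta)$ samples, the following hold with probability $1-\delta$.*

*(a) The means of $\widehat U^\top x^{(1)}$ have at least half their original pairwise distances, and every component has directional standard deviations at most $\sigma^*+\tau/\sqrt w$.*

*(b) The vector $y=(1,\widehat V^\top x^{(2)})$ has $\mathbf E\|y\|^2=k$. It satisfies (3) with $\beta=2/\lambda$, for any $x$ computed from view 1 and independent noise.*

PROOF: By conditional independence, each entry of $x^{(1)}(x^{(2)})^\top$ has second moment at most $1/w$. So we can estimate $\Sigma_{12}$ to within $\tau\lambda/2$. Let $P_1,P_2$ project onto its column and row spaces, which are the spans of the means. Then $\|(I-\widehat U\widehat U^\top)\Sigma_{12}\|\le\tau\lambda$. Since the ranks agree, $\|\widehat U\widehat U^\top-P_1\|\le\tau$, and likewise $\|\widehat V\widehat V^\top-P_2\|\le\tau$. Each component has covariance $\preceq I/w$, so (a) follows.

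By Cauchy–Schwarz and the isotropy of view 1, $\|\Sigma_{12}v\|^2\le\sum_iw_i(v\cdot\mu_i^2)^2$ for all $v$. Hence the $k$ vectors $\nu_i=(1,\widehat V^\top\mu_i^2)\in\mathbb R^k$ satisfy $\sum_iw_i\nu_i\nu_i^\top\succeq(\lambda^2/4)I$. Their dual basis $(b_a)$ has $(\lambda^2/4)\|b_a\|^2\le w_a\le1$. Independence gives $\mathbf E[y\mid x,s]=\nu_s$, and so (3) holds. $\square$

PROOF: (Of Theorem 1) Apply Lemma 7 with $\tau=\min(1/2,\sigma\sqrt w)$. Linear images of log-concave distributions are log-concave, so the components of $x$ in Algorithm 1 are $1$-Poincaré. By Theorem 4, the list is within $\xi=O(\psi\sigma\log^3(1/w))$ of the means, in the units of $\widehat U^\top x^{(1)}$.

Let $\Delta'$ be the least distance between projected means. By hypothesis $\Delta'\ge20\xi$, so single linkage keeps exactly one point near each mean. A sample of cluster $i$ is assigned to cluster $j\ne i$ only if it deviates from its mean by at least $\Delta'/2-2\xi\ge\Delta'/4$, in the direction joining the two kept points. One-dimensional log-concave distributions have exponential tails. So the error is at most $Cke^{-c\Delta'/\sigma}\le\epsilon$. $\square$

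PROOF: (Of Theorem 2) Obtain $y$ from Lemma 7 with $\tau=1/2$. Let $z$ be view 1 before whitening. Estimate $\mathbf E[zy^\top]$ to within $R\lambda w/2$, and let $P$ project onto the column span of the estimate, which has dimension at most $k$. The mean of $z$ in cluster $a$ is $\mathbf E[zy^\top]b_a/w_a$, so $P$ moves it by at most $R$.

A distribution on $[0,R]$ convolved with $N(0,R^2)$ is $CR$-Poincaré [BGMZ18]. This property is preserved by products and orthogonal projections. So Theorem 4 applies to $x=P(z+Rg)/(CR)$, with $g$ standard Gaussian. Classify $Pz$ by the nearest kept point, as above. By Hoeffding's inequality the error is at most $ke^{-c(\Delta'/R)^2}\le\epsilon$. $\square$

The lower bound needs two more lemmas. Let $\gamma$ denote the standard Gaussian density in any dimension, and $\mathrm{He}_j$ the monic Hermite polynomials.

**Lemma 8** *There is an absolute constant $C_2$ with the following property. For $3\le r\le\alpha^2$ there is a $C^2$ function $h:\mathbb R\to\mathbb R$ with $|h|,|h'|,|h''|\le(C_2\alpha)^r$ and*
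$$\mathbf E_\gamma[h\,\mathrm{He}_j]=0\quad(0\le j\le2),\qquad\mathbf E_\gamma[h\,\mathrm{He}_j]=\alpha^j\quad(3\le j\le r).$$

PROOF: Let $\chi(t)=(1-t^2)^3$ on $[-1,1]$, and $\chi=0$ elsewhere. Give the polynomials of degree at most $r$ the inner product of $L^2(\chi)$. Expansion in Legendre polynomials on $[-1/2,1/2]$ shows that a polynomial of norm $1$ has coefficients at most $C^r$.

The functional $\Lambda(p)=\sum_{j=3}^r\alpha^j\,\mathbf E_\gamma[p^{(j)}]/j!$ takes the required values on the $\mathrm{He}_j$. For $n\le r$,
$$0\le\Lambda(t^n)\le\mathbf E_\gamma(\alpha+t)^n\le(2\alpha)^n.$$
So $\Lambda$ is represented by a polynomial $p_0$ whose norm and coefficients are at most $(C\alpha)^r$. Take $h=\chi p_0/\gamma$. $\square$

Let $v_1,\dots,v_{k-1}$ be the columns of a uniformly random orthogonal matrix that fixes the all-ones vector $\mathbf 1\in\mathbb R^{k-1}$. Thus $\sum_iv_i=\mathbf 1$ and $\sum_iv_iv_i^\top=I$. Each $v_i$ is $\mathbf 1/(k-1)$ plus a uniformly oriented vector in $\mathbf 1^\perp$ of length at most $1$. For independent copies $v,v'$ of $v_i$, the moments $m_j=\mathbf E|v\cdot v'|^j$ are therefore nonincreasing, with $m_j\le(Cj/k)^{j/2}$.

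**Lemma 9** *Let $f=\sum_jc_j\mathrm{He}_j/\sqrt{j!}\in L^2(\gamma)$, and let $|\varphi|\le1$. Then*
$$\mathbf E_v\big|\mathbf E_{z\sim\gamma}[\varphi(z)f(v\cdot z)]\big|\le\Big(\sum_jc_j^2m_j\Big)^{1/2}.$$

PROOF: Let $e(v)$ be the sign of the inner expectation. By Cauchy–Schwarz, the left side is at most the $L^2(\gamma)$ norm of $\mathbf E_v[e(v)f(v\cdot z)]$. The square of this norm is $\mathbf E_{v,v'}[e(v)e(v')\sum_jc_j^2(v\cdot v')^j]$. $\square$

PROOF: (Of Theorem 3) Put $\alpha=2\Delta$ and $r=\lfloor\log k/\log(C_2\alpha)\rfloor$. For small $c$ and large $k$, we have $100\le r\le\log k\le\alpha^2$. Take $h$ from Lemma 8, so that $|h|,|h'|,|h''|\le k$.

*The mixture.* We first define a vector $z\in\mathbb R^{k-1}$. For $i<k$, component $i$ is $N(\alpha v_i,I)$ and has weight $w=k^{-3}$. Component $k$ has weight $w_k=1-(k-1)w$ and density
$$\gamma(z)\Big(1-\frac w{w_k}\sum_{i<k}h(v_i\cdot z)\Big).$$
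The subtracted term, its gradient and its Hessian all have norm at most $2/k$. So this function is positive and log-concave. Since $h$ is orthogonal to all quadratics, it is a probability density with mean $0$ and covariance $I$.

Let $z'\sim N(0,I)$ be independent, and take the two views to be $(z\pm z')/\sqrt2$. Each component is jointly log-concave. It has covariance $I$ in each view and cross-covariance $(I-I)/2=0$, so Assumption 1 holds.

In each view the means are $0$ and the $\sqrt2\Delta v_i$. Their covariance is $\Sigma_0=2\Delta^2(wI-w^2\mathbf 1\mathbf 1^\top)$, whose eigenvalues lie in $[\Delta^2w,1]$. The whitening map does not depend on the $v_i$. After whitening, the component covariances are $\preceq I$ and the means are at least $\Delta$ apart. The matrix $\Sigma_{12}=\Sigma_0(I+\Sigma_0)^{-1}$ has all $k-1$ singular values at least $w$, so Assumption 2 holds.

*The queries.* Recall that $e^{\alpha t-\alpha^2/2}=\sum_j\alpha^j\mathrm{He}_j(t)/j!$. The density of $z$ relative to $\gamma$ is
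$$1+w\sum_{i<k}\Big(e^{\alpha v_i\cdot z-\alpha^2/2}-1-h(v_i\cdot z)\Big)=\rho_0(z)+w\sum_{i<k}f(v_i\cdot z).$$
Here $f$ has only Hermite degrees above $r$, and
$$\rho_0(z)=1+w\alpha\,\mathbf 1\cdot z+\tfrac12w\alpha^2\big(\|z\|^2-(k-1)\big)$$
does not depend on the $v_i$.

Since $j!\ge j^{j/2}$, we have
$$\alpha^{2j}m_j/j!\le(C\alpha^2/\sqrt k)^j\le k^{-j/3}.\tag{8}$$
So the normalized Hermite coefficients of $f$ satisfy
$$\sum_{j>r}c_j^2m_j\le2\sum_{j>r}k^{-j/3}+2k^2m_r\le k^{-r/4}.$$

After averaging over $z'$, a query is a function $\varphi(z)$ with $|\varphi|\le1$. Fix the algorithm's coins, and answer every query by $\mathbf E_\gamma[\varphi\rho_0]$. The resulting queries and classifier do not depend on the $v_i$. By Lemma 9, each answer has expected error at most $k^{-r/8}$.

Suppose the algorithm makes at most $k^{r/20}$ queries, with tolerance at least $k^{-r/20}$. By Markov's inequality and a union bound, all the answers are valid with probability at least $1-k^{-r/40}$.

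*The classifier.* Component $k$ is within $2/k$ of $\gamma$ in total variation. So the classifier can have error $1/3$ only if, when $z\sim\gamma$, it outputs one label with probability at least $0.6$. This label is unique, does not depend on the $v_i$, and must be the label of component $k$.

Let $\varphi(z)$ be the probability of this label given $z$. Apply Lemma 9 and (8) to the function $e^{\alpha t-\alpha^2/2}-1$. With probability $1-o(1)$ over $v_1$, component $1$ receives the same label more than half the time, and then the error exceeds $1/3$.

The algorithm thus succeeds with probability $o(1)$ on a random member of the family. Since $r=\Omega(\log k/\log\Delta)$, the theorem follows. $\square$

## References

- [AHK12] A. Anandkumar, D. Hsu and S. M. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.
- [AM05] D. Achlioptas and F. McSherry. On spectral learning of mixtures of distributions. *COLT*, 2005.
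- [BGMZ18] J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 2018.
- [BKL26] P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- [BM98] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.
- [CKLS09] K. Chaudhuri, S. M. Kakade, K. Livescu and K. Sridharan. Multi-view clustering via canonical correlation analysis. *ICML*, 2009. We refer to the version TTI-TR-2008-5.
- [DK24] I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. Preprint, 2024.
- [DKK20] I. Diakonikolas, D. M. Kane and D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. *NeurIPS*, 2020.
- [DKLP23] I. Diakonikolas, D. M. Kane, J. C. H. Lee and T. Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769, 2023.
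- [DKRS23] I. Diakonikolas, D. M. Kane, L. Ren and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*, 2023.
- [DKS17] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [DKS18] I. Diakonikolas, D. M. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
- [GM83] M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 1983.
- [HL18] S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
- [HZ03] P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 2003.
- [Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
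- [KSS18] P. K. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
- [KSV05] R. Kannan, H. Salmasian and S. Vempala. The spectral method for general mixture models. *COLT*, 2005.
- [LDWR23] J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. *Journal of the American Statistical Association*, 2023.
- [LL22] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- [LSS13] R. Livni, S. Shalev-Shwartz and O. Shamir. An algorithm for training polynomial networks. Preprint, 2013.
- [Nel73] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.
- [VW02] S. Vempala and G. Wang. A spectral algorithm for learning mixtures of distributions. *FOCS*, 2002.
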